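# Error bounds for smooth constraints: exact tests, a normal form, and hidden equalities in the analytic case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constant rank constraint qualifications, such as CRSC, are sufficient for a local Lipschitz error bound. We study the converse question for finitely many constraints. For continuously differentiable data, we show that an error bound holds if and only if a nonlinear Fourier–Motzkin elimination succeeds. This yields a triangular normal form for the feasible sets that admit such a bound. We also show that an error bound forces a rank condition on a dense set of nearby feasible points, even for complementarity constraints. For real analytic equalities and inequalities it forces much more. The constraints that vanish on the feasible set define an analytic manifold, the others hold strictly on a dense set of feasible points, and one identity with positive analytic multipliers certifies the hidden equalities. We obtain a theorem of the alternative without convexity, the existence of barrier trajectories, and a Goldman–Tucker theorem for weak sharp minima, all for analytic data under an error bound.

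## 1 Introduction

Consider the problem

$$\min\ f_0(x)\quad\text{s.t.}\quad f_j(x)\le 0,\ \ j=1,\dots,p, \tag{NOP}$$

where all functions are continuously differentiable on $\mathbb R^n$. An equality is written as two opposite inequalities. Let $F$ be the feasible set, and put

$$\mathcal A(y)=\{j\ge1\mid f_j(y)=0\},\qquad r(y)=\max\{0,f_1(y),\dots,f_p(y)\}.$$

Norms are Euclidean, $f_J$ is the map with components $f_j$, $j\in J$, and $b_+$ is the positive part of a vector $b$.

**Definition 1.1.** An *error bound* holds at $x\in F$ if there is $\kappa>0$ such that $\operatorname{dist}(y,F)\le\kappa\, r(y)$ for all $y$ near $x$.

An error bound is a constraint qualification (CQ), and linear systems always have one [10]. For nonlinear systems it follows from the Mangasarian–Fromovitz condition (MFCQ), from Janin's constant rank condition [11], and from quasinormality [15].

Andreani, Haeser, Schuverdt and Silva [2] showed that one rank is enough. They considered the set

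$$\mathcal J_-=\{j\in\mathcal A(x)\mid -\nabla f_j(x)\text{ is a nonnegative combination of the active gradients}\}.$$

Their CRSC condition asks that the gradients indexed by $\mathcal J_-$ have constant rank near $x$. It implies an error bound. Extending work of Lu [13], they also proved that under CRSC the constraints in $\mathcal J_-$ are hidden equalities, that is, they belong to

$$\mathcal J_=(x)=\{j\mid f_j\text{ vanishes on }F\text{ near }x\}.$$

CRSC has since been weakened to a "constrained" version [3, 1]. Under either version, the feasible set can be rewritten so that MFCQ holds.

An error bound does not allow such a rewriting. The system $0\le y_2\le y_1^2$ has one at the origin. Both constraints are in $\mathcal J_-$, and neither is a hidden equality. The feasible set has dimension two and its tangent cone is a line, so no description of it satisfies MFCQ. This leaves two questions. Exactly which systems have an error bound? How much of the constant rank structure is forced by the error bound alone?

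We answer both, and the answers resemble the theory of linear inequalities.

1. **Exact tests.** For $C^1$ data, an error bound holds exactly when every inequality with zero gradient that appears during elimination of the variables is redundant (Theorem 3.2). This gives a normal form (Corollary 3.3). An equivalent test is that $\sum_j f_j(y)_+\nabla f_j(x)\neq0$ at all infeasible $y$ near $x$ (Theorem 2.3). Neither test involves a constant or a distance.

2. **A rank condition is necessary.** For $C^1$ data with an error bound, $F$ is locally a finite union of closures of open pieces of manifolds through $x$. This also holds for disjunctive constraints (Theorem 4.1).

3. **Hidden equalities.** For analytic data in (NOP) with an error bound, a single manifold suffices. It is defined by $\mathcal J_=$, and
$$\sum_{j\in\mathcal J_=}\mu_j(y)f_j(y)\equiv0$$
near $x$, with analytic $\mu_j>0$. The other constraints are simultaneously strict on a dense subset of $F$ near $x$ (Theorem 4.2).

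The closest earlier results are the following. Error bounds can be characterized by uniform lower bounds on subgradients at infeasible points [6, 12], and Gfrerer [9] gave first and second order criteria. For equations alone, Behling and Iusem [4] proved that an error bound makes the solution set a manifold; see [16] for a related theorem on minimizers. Theorems of the alternative with constant multipliers are classical for convex functions [7]. For general polynomials, the Positivstellensatz [18] gives certificates that involve products of constraints and sums of squares. Our certificate is linear in the constraints, and its multipliers do not vanish at $x$.

Section 2 gives two tests in terms of the constraint violations, and Section 3 treats elimination. Section 4 proves the rank and structure theorems. Section 5 compares them with other CQs and shows that their hypotheses are needed. Section 6 contains applications. The classical facts on linear inequalities that we use are in [17].

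## 2 Error bounds without constants

Inactive constraints do not affect $F$ or $r$ near $x$. In Sections 2 and 3 we therefore assume that all constraints are active at $x$.

**Lemma 2.1.** *Let $F$ be a closed set and $x\in F$. Let $g$ be $C^1$, with $\nabla g(x)=0$ and $g\le0$ on $F$ near $x$. For every $\varepsilon>0$ we have $g(y)\le\varepsilon\operatorname{dist}(y,F)$ for $y$ near $x$.*

*Proof.* The function $g$ is $\varepsilon$-Lipschitz near $x$. Compare $g(y)$ with $g(z)$, where $z$ is a point of $F$ nearest to $y$, and note that $\|z-x\|\le2\|y-x\|$. ∎

Write $f=(f_1,\dots,f_p)$ and $A=Df(x)$, and define

$$N=\{\lambda\ge0\mid A'\lambda=0\},\qquad Z=\{y\mid f(y)_+\in N\}.$$

The set $Z$ contains $F$. For equality constraints it is the manifold used in the Lyapunov–Schmidt reduction. The distance to $Z$ can always be estimated, with no CQ.

**Lemma 2.2.** *There is $c>0$ such that $\operatorname{dist}(y,Z)\le c\,r(y)$ for $y$ near $x$.*

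*Proof.* Let $P$ be the projection onto the cone $N$. For $b\in\mathbb R^p$, the vector $b-Pb$ is the projection of $b$ onto the polar cone, and it is orthogonal to $Pb$. Hence $e(b)=\|(b-Pb)_+\|$ is 1-Lipschitz. Since $Pb\geq 0$, we also have $e(b)\le\|b_+\|$.

By Farkas' lemma, the system $b-Pb+Ad\le0$ has a solution $d$. By Hoffman's theorem we may choose it with $\|d\|\le\eta\,e(b)$, where $\eta>0$ depends only on $A$. As $N$ is orthogonal to the range of $A$, we have $P(b+Ad)=Pb$. Thus $e(b+Ad)=0$.

Choose $\delta>0$ such that $\|Df-A\|\le1/(2\eta)$ on the ball of radius $\delta$ around $x$. Let $y$ satisfy $\|y-x\|+2\eta\|f(y)_+\|<\delta$. Put $y^0=y$ and $y^{k+1}=y^k+d^k$, where $d^k$ is chosen as above for $b=f(y^k)$. By induction the iterates stay in the ball, and

$$e(f(y^{k+1}))\le\|f(y^{k+1})-f(y^k)-Ad^k\|\le\tfrac12\,e(f(y^k)).$$

They converge to a point $z$ with $\|z-y\|\le2\eta\|f(y)_+\|$ and $e(f(z))=0$.

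So $f(z)=\lambda+s$ with $\lambda\in N$, $s\le0$ and $\lambda's=0$. The vectors $\lambda$ and $s$ have disjoint supports, so $f(z)_+=\lambda$ and $z\in Z$. ∎

For a nonempty index set $D$, let $\sigma_D$ be the distance from the origin to the convex hull of $\{\nabla f_j(x)\}_{j\in D}$. These gradients are *positively linearly independent* when $\sigma_D>0$. Let $H$ be the largest value of $1/\sigma_D$ over such sets, with $H=0$ if there is none.

**Theorem 2.3.** *The following are equivalent.*

1. *An error bound holds at $x$.*
2. *For every infeasible $y$ near $x$, the gradients $\nabla f_j(x)$ with $f_j(y)=r(y)$ are positively linearly independent.*
3. *For every infeasible $y$ near $x$, $\sum_j f_j(y)_+\nabla f_j(x)\ne0$.*

*In this case the error bound holds with every $\kappa>H$, on a neighborhood that depends on $\kappa$.*

*Proof.* Assume 1. Apply Lemma 2.1 to $\lambda'f$ for each vertex $\lambda$ of the polytope $\{\lambda\in N\mid\sum_j\lambda_j=1\}$. For $y$ near $x$ and all $\lambda$ in this polytope, we get

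$$\lambda'f(y)\le r(y)/(2p). \tag{1}$$

If 2 fails at $y$, some $\lambda$ in the polytope has $\lambda'f(y)=r(y)>0$. If 3 fails at $y$, then $\lambda=f(y)_+/\sum_jf_j(y)_+$ is in the polytope and $\lambda'f(y)\ge r(y)/p>0$. Both contradict (1).

Statement 3 says that $Z=F$ near $x$, so it implies 1 by Lemma 2.2.

Finally, assume 2 and let $\kappa>H$. If $H=0$, all points near $x$ are feasible. Otherwise choose $\varepsilon>0$ with $1/H-\varepsilon>1/\kappa$. Choose a closed ball around $x$ on which 2 holds and each $\nabla f_j$ is within $\varepsilon$ of $\nabla f_j(x)$.

Let $z$ minimize $r(z)+\|z-y\|/\kappa$ on this ball. Then $\|z-y\|\le\kappa r(y)$, so $z$ is interior to the ball when $y$ is near $x$. If $z$ were infeasible, there would be a unit vector $d$ with $\nabla f_j(x)'d\le-1/H$ whenever $f_j(z)=r(z)$. Along $d$, the function $r$ would decrease at a rate greater than $1/\kappa$, contradicting minimality. Hence $z\in F$. ∎

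The equivalence of 1 and 2, with the estimate for $\kappa$, is essentially a finite form of the subgradient criteria in [6, 12]. Statement 3 requires the additional argument of Lemma 2.2, because it assumes no uniform lower bound.

## 3 Elimination

Take $x=0$. In this section *smooth* refers to one fixed class: $C^k$ with $1\le k\le\infty$, or real analytic. A *system* is a finite, possibly empty, family of smooth inequalities that are active at the origin. A constraint is *flat* if its gradient at the origin is zero.

Choose a direction that is not orthogonal to any nonzero gradient $\nabla f_j(0)$. Take linear coordinates $(u,t)\in\mathbb R^{n-1}\times\mathbb R$ whose $t$-axis has this direction. By the implicit function theorem, each nonflat constraint function has one of the forms

$$\nu_i(u,t)\,\big(a_i(u)-t\big)\qquad\text{or}\qquad \nu_j(u,t)\,\big(t-b_j(u)\big). \tag{2}$$

Here $a_i$ and $b_j$ are smooth and vanish at $0$. The factors $\nu$ are continuous and positive, since they are averages of $|\partial f/\partial t|$ over segments.

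**Definition 3.1.** An *elimination step* replaces the system by the *reduced system* in $\mathbb R^{n-1}$,

$$a_i(u)-b_j(u)\le0\quad\text{for all pairs }(i,j).$$

The step is *passed* if, near the origin, the flat constraints of the given system hold at every point that satisfies its nonflat constraints. The *elimination succeeds* if $n$ consecutive steps are passed.

For a linear system this is Fourier–Motzkin elimination. Its flat constraints read $0\le0$, so it always succeeds.

**Theorem 3.2.** *The following are equivalent.*

1. *An error bound holds at the origin.*
2. *The elimination succeeds for some admissible choice of coordinates.*
3. *The elimination succeeds for every admissible choice of coordinates.*

*Proof.* Every system in $\mathbb R^0$ has an error bound. By induction on $n$, it suffices to prove two claims.

*Claim 1. A system has an error bound if and only if the step is passed and its nonflat constraints have an error bound.*

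Let $r_1\le r$ be the violation of the nonflat constraints. If the step is passed, both systems have the same solutions near $0$. A bound in terms of $r_1$ then gives one in terms of $r$.

Conversely, suppose that the whole system has an error bound. By Lemma 2.1, every flat constraint satisfies $f_j\le r/2$ near $0$. Hence $r=r_1$ near $0$, which gives both conclusions.

*Claim 2. A system without flat constraints has an error bound if and only if its reduced system does.*

Put $a=\max_i a_i$ and $b=\min_j b_j$. By (2), the violation is bounded above and below by positive multiples of

$$\rho(u,t)=\max\{0,\ a(u)-t,\ t-b(u)\}.$$

If one of the two families in (2) is empty, then the reduced system is empty and feasibility is restored by changing $t$ by $\rho(u,t)$. Both systems then have an error bound.

Otherwise, the reduced system has violation $r'=(a-b)_+$. Its solution set is $F'=\{a\le b\}$, which contains the projection of $F$ near $0$.

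Suppose that the given system has an error bound. For $u$ near $0$ put $t=(a(u)+b(u))/2$, so that $\rho(u,t)=r'(u)/2$. Some point of $F$ lies within a fixed multiple of $r'(u)$ from $(u,t)$. Its projection lies in $F'$ and is at least as close to $u$.

Conversely, suppose that the reduced system has an error bound with constant $\kappa'$. Given $(u,t)$, choose $u'\in F'$ with

$$\|u'-u\|\le\kappa' r'(u)\le2\kappa'\rho(u,t).$$

The interval $[a(u'),b(u')]$ is nonempty. If $L$ is a Lipschitz constant for $a$ and $b$, it contains a point $t'$ with $|t'-t|\le\rho(u,t)+L\|u'-u\|$. Since $(u',t')\in F$, the error bound follows. ∎

We can now describe all the sets that admit an error bound. A *triangular system* has the form

$$\alpha_k(y_1,\dots,y_{k-1})\le y_k\le\beta_k(y_1,\dots,y_{k-1}),\qquad k=1,\dots,n. \tag{3}$$

Here $\alpha_k$ is the maximum, and $\beta_k$ the minimum, of finitely many smooth functions that vanish at $0$. Empty families give $-\infty$ and $+\infty$. The system is *consistent* if, near $0$ and for each $k$, the first $k-1$ conditions imply $\alpha_k\le\beta_k$.

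**Corollary 3.3.** *A set containing the origin has a local description by finitely many smooth constraints with an error bound if and only if, in suitable linear coordinates, it is locally the solution set of a consistent triangular system. In this case there is a piecewise smooth Lipschitz map from a neighborhood of the origin into the set that fixes its points near the origin.*

*Proof.* Assume an error bound and carry out the elimination. Let $F_k\subset\mathbb R^k$ be the solution set of the system in $k$ variables. Every step is passed, so near the origin

$$F_k=\{\alpha_k\le y_k\le\beta_k\},\qquad F_{k-1}=\{\alpha_k\le\beta_k\}.$$

By induction, $F_k$ is the solution set of the first $k$ conditions in (3). These conditions are therefore consistent.

Conversely, let (3) be consistent, with violation $r$. Given $y$ near $0$, define $z_1,\dots,z_n$ in this order, letting $z_k$ be the projection of $y_k$ onto

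$$[\alpha_k(z_1,\dots,z_{k-1}),\ \beta_k(z_1,\dots,z_{k-1})].$$

The interval is nonempty by consistency. For a Lipschitz constant $L$ of the functions in (3),

$$|z_k-y_k|\le r(y)+L\sum_{i<k}|z_i-y_i|.$$

Thus $z$ is feasible and $\|z-y\|\le\kappa r(y)$ for a fixed $\kappa$. The map $y\mapsto z$ is composed of smooth functions, maxima and minima. ∎

The examples of [2, Section 3] illustrate the test. The constraints

$$y_1^3-y_2\le0,\qquad y_1^3+y_2\le0,\qquad y_1\le0$$

form a consistent triangular system. If $y_2^3\le0$ is added, the first step fails. If $y_1\le0$ is removed, the feasible set is unchanged. However, eliminating $y_2$ then leaves only the flat constraint $2y_1^3\le0$, and the second step fails.

## 4 Constant rank and hidden equalities

The first result of this section applies to more general feasible sets. Given index sets $J_1,\dots,J_q$, let

$$F=\bigcup_{l=1}^q\{y\mid f_j(y)\le0,\ j\in J_l\},\qquad r(y)=\min_l\ \max\{0,\ f_j(y),\ j\in J_l\}. \tag{4}$$

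Problem (NOP) is the case $q=1$. The format includes vanishing constraints. It also includes complementarity constraints $0\le G\perp K\ge0$, for which the violation is the natural residual $|\min\{G,K\}|$.

Call $y\in F$ *ordinary* if $\mathcal A(z)=\mathcal A(y)$ for all $z\in F$ near $y$. The ordinary points form a relatively open subset of $F$. They are dense: in a nonempty relatively open subset of $F$, any point with the fewest active constraints is ordinary.

**Theorem 4.1.** *Let the functions in (4) be $C^1$, and let an error bound hold at $x\in F$. For every ordinary $y$ near $x$, the set $J=\mathcal A(y)$ has the following properties.*

1. *$J\subset\mathcal A(x)$ and $\operatorname{rank}Df_J(y)=\operatorname{rank}Df_J(x)$.*
2. *If $B\subset J$ indexes a basis of the span of $\{\nabla f_j(x)\}_{j\in J}$, then $F$ coincides near $y$ with $\{f_B=0\}$.*

*Consequently, near $x$, the set $F$ is a finite union of closures of relatively open subsets of submanifolds through $x$. These submanifolds are as smooth as the data.*

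*Proof.* The inclusion $J\subset\mathcal A(x)$ follows from continuity. Near $y$, the functions outside $J$ keep their signs. As $y$ is ordinary, it follows that $F=\{f_J=0\}$ and $r\le\|f_J\|$ near $y$.

Fix $d\in\mathbb R^n$ and let $z_t$ be a point of $F$ nearest to $y+td$. The vectors $(z_t-y)/t$ are bounded as $t\downarrow0$. Their limit points lie in $\ker Df_J(y)$, because $f_J(z_t)=0$. The error bound gives

$$\operatorname{dist}\big(d,\ker Df_J(y)\big)\le\kappa\limsup_{t\downarrow0}\frac{r(y+td)}{t}\le\kappa\,\|Df_J(y)d\|. \tag{5}$$

So the nonzero singular values of $Df_J(y)$ are at least $1/\kappa$. If $\|Df(y)-Df(x)\|<1/\kappa$, the rank at $x$ is therefore at least the rank at $y$. The opposite inequality holds near $x$ by continuity. This proves 1.

The gradients indexed by $B$ remain independent near $x$, so they span those indexed by $J$ at $y$. For $j\in J$, subtract from $f_j$ a linear combination of the $f_b$, $b\in B$, to obtain a function $g_j$ with $\nabla g_j(y)=0$. It vanishes on $F$ near $y$.

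Apply Lemma 2.1 at $y$ to $\pm g_j$. For $z$ near $y$ with $f_B(z)=0$, we obtain

$$\|f_J(z)\|=\|g_J(z)\|\le\frac{1}{2\kappa}\operatorname{dist}(z,F)\le\frac12\|f_J(z)\|.$$

Hence $f_J(z)=0$ and $z\in F$, which proves 2. For the last assertion, group the ordinary points by their active sets and take closures. ∎

We return to (NOP). For analytic data, the pieces in Theorem 4.1 merge into one.

**Theorem 4.2.** *Let $f_1,\dots,f_p$ be real analytic near $x\in F$, and let an error bound hold at $x$. Put $\mathcal J_==\mathcal J_=(x)$. In a neighborhood of $x$ the following hold.*

1. *There are analytic functions $\mu_j>0$, $j\in\mathcal J_=$, such that*
$$\sum_{j\in\mathcal J_=}\mu_jf_j\equiv0. \tag{6}$$
2. *The set $M=\{f_{\mathcal J_=}\le0\}=\{f_{\mathcal J_=}=0\}$ is an analytic submanifold. At each $y\in M$, its normal space is the set of nonnegative combinations of $\{\nabla f_j(y)\}_{j\in\mathcal J_=}$. In particular, these gradients have constant rank on $M$.*
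3. *The set $F^\circ=\{y\in M\mid f_j(y)<0\text{ for all }j\notin\mathcal J_=\}$ is dense in $F$. Moreover, $\mathcal J_=(y)=\mathcal J_=$ for $y\in F$.*

*Furthermore, every analytic function that vanishes on $F$ near $x$ can be written near $x$ as $\sum_{j\in\mathcal J_=}\tilde\mu_jf_j$, with analytic $\tilde\mu_j>0$.*

*Proof.* Let $J$ be any index set such that $J=\mathcal A(y^k)$ for a sequence of ordinary points $y^k\to x$. There is at least one such set. We shall construct the identity for $J$ and deduce that $J=\mathcal J_=$.

Choose $B\subset J$ as in Theorem 4.1. Take analytic coordinates around $x$ that include the functions $f_b$, $b\in B$. In a small coordinate box, $M=\{f_B=0\}$ is a connected analytic manifold. By Theorem 4.1, $f_J$ vanishes on $M$ near $y^k$ for large $k$. By analyticity, it vanishes on all of $M$.

Since $q=1$, the first inequality in (5) reads

$$\operatorname{dist}\big(d,\ker Df_J(y^k)\big)\le\kappa\max\{0,\ \nabla f_j(y^k)'d,\ j\in J\}.$$

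The subspaces $\ker Df_J(y^k)=\ker Df_B(y^k)$ converge to $\ker Df_B(x)=\ker Df_J(x)$. Passing to the limit, we see that $Df_J(x)d\le0$ implies $Df_J(x)d=0$. By Stiemke's theorem, there are numbers $\lambda_j>0$, $j\in J$, with $\sum_{j\in J}\lambda_j\nabla f_j(x)=0$.

The function $g=\sum_{j\in J}\lambda_jf_j$ vanishes on $M$. Expanding it in the chosen coordinates gives $g=\sum_{b\in B}c_bf_b$, with analytic $c_b$. Since $\nabla g(x)=0$, each $c_b(x)$ is zero. Put $\mu_j=\lambda_j-c_j$ for $j\in B$, and $\mu_j=\lambda_j$ for $j\in J\setminus B$. These functions are positive near $x$, and $\sum_{j\in J}\mu_jf_j\equiv0$.

Near $x$, this identity shows that $f_J\le0$ implies $f_J=0$. Hence $J\subset\mathcal J_=$. On the other hand, $\mathcal J_=\subset\mathcal A(y^k)=J$ for large $k$. So $J=\mathcal J_=$, which proves 1 and the two descriptions of $M$.

At $y\in M$, the gradients indexed by $J$ are normal to $M$, and those indexed by $B$ span the normal space. Differentiating (6) at $y$ gives $\sum_{j\in J}\mu_j(y)\nabla f_j(y)=0$. All coefficients are positive, so the cone generated by these gradients is their span. This proves 2.

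The set $J$ was arbitrary, and there are finitely many index sets. Hence every ordinary point near $x$ has active set $\mathcal J_=$ and lies in $F^\circ$. This gives the density in 3. It also shows that no constraint outside $\mathcal J_=$ vanishes on $F$ near a nearby feasible point, which completes 3.

Finally, let $h$ be analytic and vanish on $F$ near $x$. It vanishes on $M$ near $y^k$ for large $k$, and hence on $M$ near $x$. So $h$ is a combination of the $f_b$, $b\in B$, with analytic coefficients. Adding a large multiple of (6) makes all coefficients positive. ∎

The sets $M$ and $F^\circ$ play the roles of the affine hull and the relative interior of a polyhedron. The theorem contains a version of Gordan's alternative with no convexity assumption. Call $y$ *strictly feasible* if $f_j(y)<0$ for all $j\geq 1$.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, exactly one of the following holds.*

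1. *The strictly feasible points are dense in $F$ near $x$.*
2. *There are a nonempty index set $C$ and analytic functions $\mu_j$, with $\mu_j(x)>0$, such that $\sum_{j\in C}\mu_jf_j\equiv0$ near $x$.*

*Proof.* Statement 1 holds if $\mathcal J_=$ is empty, and statement 2 holds otherwise. The identity in 2 excludes strictly feasible points near $x$. ∎

There is also a global version.

**Corollary 4.4.** *Let $f_1,\dots,f_p$ be analytic. Suppose that $F$ is nonempty and connected, and that an error bound holds at each of its points. Then $\mathcal J_=(x)$ is the same set $\mathcal J_=$ for all $x\in F$. The points at which all other constraints are strict are dense in $F$.*

*If in addition the $f_j$ are polynomials and $F$ is compact, then (6) holds on $\mathbb R^n$ with polynomials $\mu_j$ that are positive on $F$.*

*Proof.* The first part follows from item 3 of Theorem 4.2 and connectedness.

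For the second, call a vector of functions $(\mu_j)_{j\in\mathcal J_=}$ a *relation* if it satisfies (6). The ring of analytic germs at $x$ and the polynomial ring localized at $x$ are Noetherian local rings with the same completion. The first is therefore flat over the polynomial ring. It follows that every analytic relation is a finite combination of polynomial relations with analytic coefficients [14, §§7–8].

Apply this to the relation of Theorem 4.2, and replace the coefficients by their values at $x$. We obtain a polynomial relation that is positive at $x$, and hence near $x$.

Cover $F$ by finitely many such neighborhoods, with relations $\mu^1,\dots,\mu^s$. Take a continuous partition of unity $\varphi_1,\dots,\varphi_s$ on $F$ subordinate to this cover. Then $\sum_l\varphi_l\mu^l$ is positive on $F$. Replacing each $\varphi_l$ by a sufficiently close polynomial approximation on $F$ gives the required relation. ∎

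## 5 Relation with other constraint qualifications

Item 2 of Theorem 4.2 shows that $\mathcal J_=\subset\mathcal J_-$. Under CRSC the two sets coincide [2, Lemma 5.2], and the differentiated form of (6) appears in the proof of [2, Lemma 5.3]. For analytic data with only an error bound, the structure survives once $\mathcal J_-$ is replaced by $\mathcal J_=$ and the rank is measured on $M$.

Our tests also identify quasinormality. This condition says that there are no nonzero $\lambda\ge0$ and sequence $y^k\to x$ such that $\sum_j\lambda_j\nabla f_j(x)=0$ and $f_j(y^k)>0$ whenever $\lambda_j>0$. The next result adds a converse to the theorem of Minchenko and Tarakanov [15].

**Theorem 5.1.** *For $C^1$ data and $x\in F$, the following are equivalent.*

1. *Quasinormality holds at $x$.*
2. *Every subsystem has an error bound at $x$.*
3. *Every subsystem with at most $n+1$ constraints has an error bound at $x$.*

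*Proof.* Quasinormality passes to subsystems. Since there are finitely many index sets, it implies statement 2 of Theorem 2.3. Thus 1 implies 2, which implies 3.

Suppose that $\lambda$ and $y^k$ violate quasinormality. By Carathéodory's theorem we may assume that the support $C$ of $\lambda$ has at most $n+1$ elements. Let $r_C$ be the violation of this subsystem. Then

$$\lambda'f(y^k)\ge\Big(\min_{j\in C}\lambda_j\Big)\,r_C(y^k)>0.$$

An error bound for the subsystem, together with Lemma 2.1, would give $\lambda'f(y^k)=o(r_C(y^k))$. So 3 fails. ∎

Our results cover systems outside all of these sufficient conditions. The system $y_2\ge0$, $0\le y_3\le y_1^2y_2$ is triangular and consistent, so it has an error bound at the origin. Its last two constraints have opposite gradients there. At nearby points these gradients can be independent, and both constraints can be violated. Thus CRSC and quasinormality both fail.

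The next three examples show that the hypotheses of Theorem 4.2 are needed.

**Example 5.2 (infinite differentiability is not enough).** Let $\varphi(s)=e^{-1/s}$ for $s>0$, and $\varphi(s)=0$ otherwise. Consider

$$-y_2\le0,\qquad y_2-\varphi(y_1)\le0,\qquad y_2-\varphi(-y_1)\le0.$$

Here $F=\{y_2=0\}$ and $r(y)=|y_2|$, so an error bound holds. There is no strictly feasible point. At the origin $\mathcal J_=$ contains only the first constraint, so there is no identity either. Both alternatives of Corollary 4.3 fail.

**Example 5.3 (CPG is not enough).** Consider

$$f_1=-y_2,\qquad f_2=y_1^3+y_2,\qquad f_3=y_1,\qquad f_4=y_2^2.$$

At every point, all gradients lie in $\mathbb R\nabla f_1+\mathbb R_+\nabla f_3$. So the constant positive generator condition (CPG) of [2] holds at the origin, and hence Abadie's CQ does too. There is no strictly feasible point, and $\mathcal J_==\{1,4\}$.

An identity as in Corollary 4.3 would need $C\subset\{1,4\}$. Differentiating it at the origin excludes the index $1$, and $\mu_4y_2^2\equiv0$ is impossible.

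**Example 5.4 (conic constraints behave differently).** Let $w=y_1^2+y_2^2$. Require the two triples

$$\big(w,\ y_3,\ y_1^2\big)\qquad\text{and}\qquad\big(w,\ w-y_3,\ (\sqrt2\,y_1y_2,\ y_2^2)\big)$$

to lie in rotated second order cones $\{(\alpha,\beta,v)\mid\alpha,\beta\ge0,\ \alpha\beta\ge\|v\|^2\}$. The feasible set is the graph of $\psi=y_1^4/w$, with $\psi(0)=0$.

For $\|\xi\|\le1$, the linear form $\beta-2\xi'v+\|\xi\|^2\alpha$ is nonnegative on the cone and has norm at most $\sqrt6$. For each triple choose $\xi=v/w$, or $\xi=0$ if $w=0$. The values of the form are then $y_3-\psi$ and $\psi-y_3$.

Hence $|y_3-\psi|$ is at most $\sqrt6$ times the larger of the distances from the triples to their cones. This polynomial conic system has an error bound, but its feasible set is a surface that is not even $C^2$.

## 6 Applications

### 6.1 Interior point methods

Barrier methods rely on the sufficient interior property, which says that minimizers can be approached by strictly feasible points. As shown in [2], this property and CRSC together amount to MFCQ. For analytic constraints with an error bound, the property holds automatically once the hidden equalities are treated as equalities, even when MFCQ cannot be recovered. The classical argument of Fiacco and McCormick [8] then applies.

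**Theorem 6.1.** *Let $x$ be a strict local minimizer of (NOP). Suppose that the constraints are analytic and have an error bound at $x$. Let $B\subset\mathcal J_=$ index a basis of the span of $\{\nabla f_j(x)\}_{j\in\mathcal J_=}$. For small $\zeta>0$, the problem*

$$\min\ f_0(y)-\zeta\sum_{j\notin\mathcal J_=}\log(-f_j(y))\quad\text{s.t.}\quad f_B(y)=0$$

*has a local minimizer $y(\zeta)\in F$ at which the equality gradients are independent, and $y(\zeta)\to x$ as $\zeta\downarrow0$.*

*Proof.* Take a small closed ball $U$ around $x$ on which Theorem 4.2 applies, such that $x$ is the only minimizer of $f_0$ on $F\cap U$. On $U$ we have $M=\{f_B=0\}$, and the gradients indexed by $B$ are independent.

Let $\phi=-\sum_{j\notin\mathcal J_=}\log(-f_j)$. On the nonempty set $F^\circ\cap U$, this function has a lower bound $c$ and compact sublevel sets. So $f_0+\zeta\phi$ attains its minimum there, at a point $y(\zeta)$. For every $z\in F^\circ\cap U$,

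$$f_0(y(\zeta))+\zeta c\le f_0(z)+\zeta\phi(z).$$

Let $\zeta\downarrow0$, and then let $z\to x$, using the density of $F^\circ$. Every limit point of $y(\zeta)$ minimizes $f_0$ on $F\cap U$. Hence $y(\zeta)\to x$, and $y(\zeta)$ is eventually interior to $U$. ∎

### 6.2 Duality and strict complementarity

A solvable linear program has multipliers that make its Lagrangian constant. By the Goldman–Tucker theorem it also has a strictly complementary solution. Both facts extend to nonconvex analytic problems with an error bound and weak sharp minima in the sense of [5]. The solutions need not be isolated.

**Theorem 6.2.** *Let $f_0,\dots,f_p$ be analytic, and let an error bound hold at $x\in F$. Put $S=\{y\in F\mid f_0(y)\le f_0(x)\}$. Suppose that, for some $c>0$,*

$$f_0(y)-f_0(x)\ge c\operatorname{dist}(y,S)\qquad\text{for all }y\in F\text{ near }x. \tag{7}$$

*Then there are a set $C\subset\mathcal A(x)$ and analytic functions $\mu_j>0$, $j\in C$, such that*

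$$f_0(y)+\sum_{j\in C}\mu_j(y)f_j(y)=f_0(x)\qquad\text{for all }y\in\mathbb R^n\text{ near }x. \tag{8}$$

*Near $x$, the set $S$ is the closure of a relatively open subset of an analytic submanifold. Each $y\in S$ near $x$ is a KKT point, with multipliers $\mu_j(y)$ for $j\in C$ and zero otherwise. These multipliers are strictly complementary on a dense subset of $S$ near $x$.*

*Proof.* Add the constraint $f_0-f_0(x)\le0$, with index $0$. The enlarged system has solution set $S$.

Let $y$ be near $x$, let $z$ be a point of $F$ nearest to $y$, and let $L$ be a local Lipschitz constant of $f_0$. By (7),

$$\operatorname{dist}(y,S)\le\|y-z\|+\frac{f_0(z)-f_0(x)}{c}\le\Big(1+\frac Lc\Big)\kappa\,r(y)+\frac{(f_0(y)-f_0(x))_+}{c}.$$

So the enlarged system has an error bound, and Theorem 4.2 applies to it. By (7), the new constraint vanishes on $S$ near $x$. The hidden equalities of the enlarged system therefore form a set $\{0\}\cup C$. Dividing (6) by the multiplier with index $0$ gives (8).

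At $y\in S$ near $x$ we have $f_C(y)=0$, so differentiating (8) gives the KKT conditions. The remaining assertions follow from items 2 and 3 of Theorem 4.2. ∎

Identity (8) is itself a certificate of local optimality, since it shows that $f_0\ge f_0(x)$ on $F$ near $x$. Assumption (7) cannot be dropped: the problem of minimizing $y^2$ subject to $y\ge0$ has no strictly complementary solution.

## 7 Conclusion

For finitely many $C^1$ constraints, an error bound is equivalent to the success of a finite elimination procedure. The sets that admit one are exactly the solution sets of consistent triangular systems. An error bound also forces a rank condition, which is a partial converse to the constant rank theorems. For analytic equalities and inequalities, it provides counterparts of the affine hull, the relative interior and Gordan's alternative. At weak sharp minima it also gives exact duality and strict complementarity.

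Our tests concern a whole neighborhood of the point, and elimination may square the number of constraints at each step. We therefore make no claim of computational efficiency. It would be useful to identify $\mathcal J_=$ from approximate iterates, and to bound the degrees of the multipliers in Corollary 4.4. Example 5.4 shows that a conic theory will need a weaker conclusion than Theorem 4.2.
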